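# Error Exponents of Universal Sequential Predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The probability that a sequential predictor errs on at least a given fraction of the symbols is studied when the source is unknown. For memoryless sources over a finite alphabet and any loss with values 0 and 1, the set of all error exponent functions that a single predictor can attain is determined. This set is described by linear inequalities indexed by finite trees, and it can grow when the sequence length is known in advance. For Bernoulli sources, trees with two leaves suffice. The exact exponent of the majority predictor is then derived. It is always at least one half of the exponent for a known source, and no predictor guarantees a larger fraction. For binary Markov sources, the range in which the majority and Lempel–Ziv predictors attain the known-source exponent is found, apart from countably many thresholds per source. No predictor is optimal on a strictly larger range.**

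***Index Terms*—Universal prediction, error exponents, large deviations, majority predictor, Markov sources, Lempel–Ziv algorithm.**

## I. Introduction

In [1], Merhav, Feder, and Gutman studied the probability that the fraction of prediction errors exceeds a threshold $\zeta$. For a Bernoulli source with $\theta<\zeta<1/2$, they showed that no predictor has an error exponent above the divergence $D(\zeta\|\theta)$. They also showed that the majority predictor attains this exponent for $\zeta\le\frac12\sqrt{\theta/(1-\theta)}$, and observed that it falls short at large thresholds. This suggests that reliability under one source must be paid for under another. The question addressed here is therefore: which functions $E(\theta,\zeta)$ can be guaranteed as the error exponent of one predictor?

Later work on universal prediction has dealt mainly with expected loss, individual sequences, and confidence bounds that do not identify the optimal exponent [2]–[4]. Error exponents for known sources appear in [5], and for known controlled processes in [6]. In [7], sufficient conditions are given for universal optimality of exponential moments. They require a nearly minimal loss on every sequence of each type, which fails for error counting. A theorem on Feldman's two-armed bandit [8] implies that the majority predictor minimizes the sum of the two tail probabilities under $\theta$ and $1-\theta$. To our knowledge, the region of attainable exponents has not been determined, even for Bernoulli sources.

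In this paper, the region is determined for memoryless sources (Theorem 1). No symmetry, convexity, or continuity is required of $E$. For Bernoulli sources, the answer takes a single-letter form and is attained by an explicit predictor (Theorem 2). We then show that, in the competitive minimax sense of [9], ignorance of a memoryless source costs exactly a factor of two in the exponent (Theorem 3).

Finally, we turn to binary Markov sources. Here we do not obtain the whole region. We do find when the majority predictor and the Lempel–Ziv (LZ) predictor are optimal, and we show that their failure elsewhere cannot be repaired without giving up optimality at another source (Theorem 4).

The potential functions used below are in the spirit of Blackwell's approachability theorem [10], which was applied to large deviations in [6]. The trees resemble the successive splittings of a prior in games with incomplete information [11].

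## II. The Region of Attainable Error Exponents

Let $x_1,x_2,\ldots$ be drawn independently from a strictly positive distribution $\theta$ on $m$ letters. At time $t$, a predictor $f$ chooses an action $a_t$ from a finite set, as a function of $x^{t-1}=(x_1,\ldots,x_{t-1})$, and incurs a loss $\ell(a_t,x_t)\in\{0,1\}$. *Ordinary prediction* is the case $\ell(a,x)=1\{a\ne x\}$. Other examples are prediction by lists, and classification, where $x$ is a labeled example and $a$ is a classifier. We assume that every action errs on some letter and that $\ell$ is not identically 1. A randomized predictor is a deterministic one drawn independently of the source.

Let $L_n$ be the number of errors up to time $n$, and define
$$E_f(\theta,\zeta)=\liminf_{n\to\infty}-\frac1n\ln P_\theta\{L_n\ge n\zeta\}.$$
A function $E\ge0$ is *attainable* if some $f$ satisfies $E_f\ge E$ on the domain of $E$. The value $E(\theta,\zeta)=0$ imposes no requirement. We say that $E$ is attainable *with known horizon* if this holds when a different predictor may be used for each $n$.

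Write $\bar\eta=1-\eta$, let $h$ be the binary entropy in nats, and let $|\cdot|$ be the Euclidean norm. For $p\in\mathbb R^m$, define
$$Z_1(p)=\min_a\sum_x\ell(a,x)e^{p(x)},\qquad Z_0(p)=\sum_xe^{p(x)}-Z_1(p),$$
$$\kappa(p,\eta)=-h(\eta)-\eta\ln Z_1(p)-\bar\eta\ln Z_0(p).\tag{1}$$
The predictability of $\theta$ is $\pi_\theta=Z_1(\ln\theta)$, and $\kappa(\ln\theta,\eta)=D(\eta\|\pi_\theta)$.

A *test tree* is a finite rooted tree with the following data. Every node $v$, including the root and the leaves, has a duration $\tau_v\ge0$ and an error rate $\eta_v\in[0,1]$. Every leaf $i$ has a label $(\theta_i,\zeta_i)$ in the domain of $E$ and a weight $w_i>0$, where $\sum_iw_i=1$. Write $u\succeq v$ if $u$ equals $v$ or descends from it, and set
$$w_v=\sum_{i\succeq v}w_i,\qquad p_v=\frac1{w_v}\sum_{i\succeq v}w_i\ln\theta_i,\qquad T_i=\sum_{v\preceq i}\tau_v,\qquad M_i=\sum_{v\preceq i}\tau_v\eta_v .$$
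The tree is *feasible* if $M_i\ge\zeta_iT_i$ for every leaf.

*Theorem 1:* Let $\gamma>0$, let $\Theta$ be any set of sources with all letter probabilities at least $\gamma$, and let $E:\Theta\times[0,1-\gamma]\to[0,\infty)$.

a) $E$ is attainable if and only if every feasible test tree satisfies
$$\sum_iw_iT_iE(\theta_i,\zeta_i)\le\sum_vw_v\tau_v\,\kappa(p_v,\eta_v).\tag{2}$$

b) $E$ is attainable with known horizon if and only if (2) holds for every feasible test tree with all $T_i=1$.

In either case, when the condition holds, a deterministic predictor achieves $P_\theta\{L_n\ge n\zeta\}\le\exp[-nE(\theta,\zeta)+O(n^{8/9})]$ uniformly in $\theta$ and $\zeta$.

A tree describes data that keep several sources plausible for a while, and then narrow down the candidates in stages. The theorem says that such patterns are the only obstruction to universality. In particular, the attainable functions form a convex set, randomization does not help, and $E$ is attainable whenever each of its restrictions to finitely many pairs is attainable. We call the right-hand side of (2) the *cost* of the tree.

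*Proof of Theorem 1 (necessity):* Fix a feasible tree. By replacing $\eta_v$ with $\eta_v+\epsilon\bar\eta_v$, and letting $\epsilon\to0$ at the end, we may assume that $M_i>\zeta_iT_i$ whenever $T_i>0$.

If the durations of the proper ancestors of $v$ add up to $t$, assign to $v$ the time interval from $\lfloor nt\rfloor+1$ to $\lfloor n(t+\tau_v)\rfloor$. Let $N_v$ be its length, let $k_v=\lceil N_v\eta_v\rceil$, and put
$$q_v=\binom{N_v}{k_v}Z_1(p_v)^{k_v}Z_0(p_v)^{N_v-k_v}=e^{-n\tau_v\kappa(p_v,\eta_v)+o(n)}.$$
Let $A_{v,i}$ be the event that, for every $u$ on the path from $v$ to the leaf $i$, at least $k_u$ errors occur in the interval of $u$. We claim that for every deterministic predictor and every history $\boldsymbol x$ preceding the interval of $v$,
$$\prod_{i\succeq v}P_{\theta_i}(A_{v,i}\mid\boldsymbol x)^{w_i}\ge\prod_{u\succeq v}q_u^{w_u}.\tag{3}$$

We use induction from the leaves. Let $Y$ be the set of continuations of $\boldsymbol x$ of length $N_v$ that produce at least $k_v$ errors, and let $c(\boldsymbol y)$ be the vector of letter counts of $\boldsymbol y$. Expand each probability in (3) as a sum over $Y$. Apply Hölder's inequality with weights $w_i/w_v$, and then the induction hypothesis at each child of $v$. The left-hand side of (3) is thus at least
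$$\Big[\sum_{\boldsymbol y\in Y}e^{\langle p_v,c(\boldsymbol y)\rangle}\Big]^{w_v}\prod_{u\succ v}q_u^{w_u}.$$
Under the memoryless source proportional to $e^{p_v}$, every action errs with probability at least $Z_1/(Z_0+Z_1)$. The error count therefore stochastically dominates a binomial variable with this parameter. Hence the bracket is at least $q_v$, which proves (3).

At the root, (3) extends to randomized predictors by Hölder's inequality. For large $n$, the event $A_{\mathrm{root},i}$ implies $L_{\lfloor nT_i\rfloor}\ge\zeta_i\lfloor nT_i\rfloor$. Taking logarithms and letting $n\to\infty$ gives (2). If all $T_i=1$, only the horizon $n$ is involved, so part b) is covered as well.

*Proof of Theorem 1 (sufficiency):* Let $b=\ln(1/\gamma)$, and let $\mathcal P$ be the convex hull of $\{\ln\theta:\theta\in\Theta\}$. On $\mathcal P$ we have $Z_0,Z_1\ge\gamma$ and $Z_0+Z_1\le1$, so $0\le\kappa\le b$. Also, $\kappa$ is 1-Lipschitz in $p$. Take $K=b/\gamma$ in case a). In case b), fix a large horizon $n$ and take $K=n^{1/9}$.

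For $0\le L\le t$, define the *gain from $(t,L)$* of a tree, feasible or not, as
$$\sum_iw_i\Big[(t+T_i)E(\theta_i,\zeta_i)-K\delta_i\Big]-\text{cost},\qquad\delta_i=\big(\zeta_i(t+T_i)-L-M_i\big)^+ .$$
Let $g(t,L,p)$ be the supremum of the gain over trees with $p_{\mathrm{root}}=p$. In case b), only trees with all $t+T_i=n$ are allowed. This function has five properties.

1) It is concave in $p$, since two trees can be joined under a new root of duration zero.

2) It is $K$-Lipschitz in $L$.

3) $g(t+N,L+k,p)\le g(t,L,p)+N\kappa(p,k/N)$, since a node of duration $N$ and error rate $k/N$ can be placed above the root.

4) $g(t,L,\ln\theta)\ge tE(\theta,\zeta)-K(t\zeta-L)^+$, where $t=n$ in case b). This follows from a single node of duration zero.

5) $g(0,0,p)\le0$ in case a), and $g(0,0,p)\le nb^2/(\gamma K)$ in case b).

To prove 5) in case a), extend each leaf by a node of duration $\delta_i/\gamma$ and error rate 1. The tree becomes feasible at an extra cost of at most $K\sum_iw_i\delta_i$, and (2) applies.

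In case b), one-node trees show that $E\le b$. Relabeling a leaf with $\zeta_i=0$ whenever $\delta_i>nb/K$ can therefore only increase the gain. After doing so, put $\sigma=b/(\gamma K)$, multiply all durations by $1-\sigma$, and add a new root with duration $\sigma n$ and error rate 1. Since $\zeta_i\le1-\gamma$, the new tree is feasible. Its cost has increased by at most $\sigma nb$, and (2), scaled by $n$, gives 5).

By 3) and 5), $g(t,L,\cdot)$ is bounded above. Trees with all $\zeta_i=0$ show that it is bounded below. Replace it by its upper semicontinuous envelope on the closure of $\mathcal P$, which preserves 1)–5). For a count vector $c$ and $\rho>0$, define
$$V_\rho(t,L,c)=\max_p\big[g(t,L,p)+\langle p,c\rangle-\rho|p|^2\big].\tag{4}$$

The predictor works in blocks. Suppose that a block of length $N$ starts after $t$ symbols, with $L$ errors and counts $c$. Let $p^*$ be the maximizer in $V_\rho(t+N,L,c)$. Throughout the block, use an action that attains $Z_1(p^*)$.

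Suppose that the block has counts $y$ and produces $k$ errors, and let $p$ be the maximizer in $V_\rho(t+N,L+k,c+y)$. By 2), the two objective functions differ by at most $(K+b)N$. Their strong concavity gives
$$|p-p^*|\le d\triangleq\sqrt{2(K+b)N/\rho}.$$
Using 3), we obtain
$$\begin{aligned}V_\rho(t+N,L+k,c+y)&\le V_\rho(t,L,c)+N\kappa(p,k/N)+\langle p,y\rangle\\&\le V_\rho(t,L,c)+N\kappa(p^*,k/N)+\langle p^*,y\rangle+2Nd.\end{aligned}$$
The sum of $e^{\langle p^*,y\rangle}$ over all blocks with exactly $k$ errors is
$$\binom NkZ_1(p^*)^kZ_0(p^*)^{N-k}\le e^{-N\kappa(p^*,k/N)}.$$
Hence one block multiplies the sum of $e^{V_\rho}$ over all histories by at most $(N+1)e^{2Nd}$.

For the $j$th block take $N=j$ and $\rho=j^{5/3}$, cutting the last block at $n$ in case b). Increasing $\rho$ can only decrease (4). Let $n'=n+O(\sqrt n)$ be the first block end with $n'\ge n$. Multiplying the bounds for the blocks and using 5), we get
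$$\sum_{x^{n'}}e^{V_\rho(n',L_{n'},c(x^{n'}))}\le\exp\Big[\max_pg(0,0,p)+O(\sqrt K\,n^{5/6})\Big]\le e^{O(n^{8/9})}.$$
On the event $L_n\ge n\zeta$, property 4) gives
$$V_\rho\ge nE(\theta,\zeta)+\ln P_\theta(x^{n'})-K(n'-n)-\rho mb^2 .$$
The last two inequalities yield the stated bound. □

For ordinary prediction of Bernoulli sources, the condition becomes explicit. Let $\theta=\Pr\{x_t=1\}$, so that $\pi_\theta=\min\{\theta,\bar\theta\}$. Let $D^+(\zeta\|\pi)$ equal $D(\zeta\|\pi)$ for $\zeta\ge\pi$ and zero otherwise. For $0\le L\le t$, define
$$B_\theta(t,L)=\sup\big\{nE(\theta,\zeta)-(n-t)D(\eta\|\pi_\theta):\ L+(n-t)\eta\ge n\zeta\big\}.$$
The supremum is over $\zeta\in[0,1)$, $\eta\in[0,1]$, and real $n\ge t$. When the horizon is known, $n$ is held fixed instead.

*Theorem 2:* Let $\Theta\subset(0,1)$ and $E:\Theta\times[0,1)\to[0,\infty)$. In either setting, $E$ is attainable if and only if both of the following hold.

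a) $E(\theta,\zeta)\le D^+(\zeta\|\pi_\theta)$ for all $\theta$ and $\zeta$.

b) For all $\theta<1/2<\theta'$ in $\Theta$, and all admissible $t>0$ and $L$,
$$\mu B_\theta(t,L)+\bar\mu B_{\theta'}(t,L)\le t\Big[D\big(\tfrac Lt\big\|\tfrac12\big)+\mu D\big(\tfrac12\big\|\theta\big)+\bar\mu D\big(\tfrac12\big\|\theta'\big)\Big],\tag{5}$$
where $\mu\in(0,1)$ solves $\mu\ln(\bar\theta/\theta)=\bar\mu\ln(\theta'/\bar\theta')$.

Under these conditions, a deterministic predictor satisfies $P_\theta\{L_n\ge n\zeta\}\le(1+n^2/\pi_\theta)e^{-nE(\theta,\zeta)}$.

Thus, every conflict among Bernoulli sources is a conflict between two of them. Condition (5) is invariant under scaling, so for a known horizon it can be checked with $n=1$.

*Proof:* The necessity argument of Theorem 1 involves only finitely many labels, so it applies here. Condition a) comes from one-node trees. For b), take a root with duration $t$ and error rate $L/t$, and two leaves with weights $\mu$ and $\bar\mu$. Both entries of $p_{\mathrm{root}}$ equal
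$$-\ln2-\mu D(\tfrac12\|\theta)-\bar\mu D(\tfrac12\|\theta'),$$
so optimizing the leaves in (2) gives (5).

Conversely, a) and convexity of $D$ imply $0\le B_\theta(t,L)\le tD(L/t\|\pi_\theta)$, and $B_\theta(0,0)=0$. Say that $\theta$ is *at risk* at time $t\ge1$ if
$$\ln P_\theta(x^t)+t\,h(L_t/t)+B_\theta(t,L_t)>0.\tag{6}$$
No source is at risk at time 0. By (5), the $(\mu,\bar\mu)$-average of the left-hand sides of (6) for $\theta$ and $\theta'$ is never positive. Sources on opposite sides of $1/2$ are therefore never at risk together. Predict 0 if some $\theta<1/2$ in $\Theta$ is at risk, and predict 1 otherwise.

Fix $\theta\ne1/2$. The predictor chooses the less likely letter of $\theta$ only when $\theta$ is not at risk. Sequences on which it never makes this choice contribute at most $e^{-nE(\theta,\zeta)}$, by a) and the Chernoff bound.

For the other sequences, let $t+1\le n$ be the last time this choice is made, and let $L_t=L$. As noted in [1], sequences and error patterns are in one-to-one correspondence. There are thus at most $e^{th(L/t)}$ possible prefixes $x^t$. Since (6) fails for them, their total probability is at most $e^{-B_\theta(t,L)}$. Given such a prefix, the probability of continuing in this way to $L_n\ge n\zeta$ is at most
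$$\begin{aligned}\Pr\{\mathrm{Bin}(n-t-1,\pi_\theta)\ge n\zeta-L-1\}&\le\pi_\theta^{-1}\Pr\{\mathrm{Bin}(n-t,\pi_\theta)\ge n\zeta-L\}\\&\le\pi_\theta^{-1}e^{B_\theta(t,L)-nE(\theta,\zeta)}.\end{aligned}$$
Summing over at most $n^2$ pairs $(t,L)$ proves the bound. For $\theta=1/2$, the errors of every predictor are fair coin flips, and a) suffices. □

## III. Performance of the Majority Predictor

From now on we consider ordinary prediction. The majority predictor $f^*$ predicts a letter that has occurred most often so far, breaking ties uniformly at random.

For $p\in\mathbb R^m$, let $p^{(j)}$ be obtained by replacing each of the $j$ largest entries of $p$ with their average. Define
$$\Gamma_j(p,\lambda)=\ln\big[Z_0(p^{(j)})+e^\lambda Z_1(p^{(j)})\big],\qquad\Gamma=\max_{1\le j\le m}\Gamma_j,$$
$$F(\theta,\zeta)=\sup_{\lambda\ge0}\,[\lambda\zeta-\Gamma(\ln\theta,\lambda)].\tag{7}$$

*Theorem 3:* Let $m\ge2$ and $\pi_\theta<\zeta<1$.

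a) For every predictor $f$, even with known horizon, the average of $E_f(\cdot,\zeta)$ over the $m!$ relabelings of $\theta$ is at most $F(\theta,\zeta)$.

b) $E_{f^*}(\theta,\zeta)=F(\theta,\zeta)$.

c) $F(\theta,\zeta)\ge\frac12D(\zeta\|\pi_\theta)$. For $\xi>1/2$, no predictor attains $\xi D(\zeta\|\pi_\theta)$ at all such pairs $(\theta,\zeta)$.

The proof uses the following lemma. All lemmas are proved in the Appendix.

*Lemma 1:* Let $\lambda\ge0$.

a) For every $p\in\mathbb R^m$ and $\rho>0$, there is a function $V$ with $V(0)=0$ and $V(c)\ge\langle p,c\rangle-\rho|p|^2$ such that, whenever $c(a)=\max_xc(x)$,
$$\sum_xe^{V(c+1_x)+\lambda1\{x\ne a\}}\le e^{V(c)+\Gamma(p,\lambda)+1/(4\rho)}.$$
Here $1_x$ is the unit vector of the letter $x$.

b) For every source $\theta$, we have $2\Gamma(\ln\theta,\lambda)\le\ln(1-\pi_\theta+\pi_\theta e^{2\lambda})$.

*Proof of Theorem 3:* Let $p=\ln\theta$. The function $\kappa(p^{(j)},\cdot)$ is the Legendre transform of $\Gamma_j(p,\cdot)$. Consequently,
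$$F(\theta,\zeta)=\min\Big\{\sum_j\tau_j\kappa(p^{(j)},\eta_j):\ \tau_j\ge0,\ \sum_j\tau_j=1,\ \sum_j\tau_j\eta_j\ge\zeta\Big\}.\tag{8}$$
Indeed, every sum on the right is at least $F$. By the minimax theorem, some $\tau$ satisfies $F=\max_{\lambda\ge0}[\lambda\zeta-\sum_j\tau_j\Gamma_j]$. Taking $\eta_j=\partial\Gamma_j/\partial\lambda$ at the maximizer gives equality.

Now build a tree whose leaves are the $m!$ relabelings, with equal weights and threshold $\zeta$. For $j=m,m-1,\ldots,1$, a node of level $j$ specifies which letters receive the $m-j$ smallest probabilities. Its vector $p_v$ is a permutation of $p^{(j)}$. Give it the duration $\tau_j$ and error rate $\eta_j$ that attain (8). Then (2) is part a).

Iterating Lemma 1a) with $\rho=\sqrt n$ shows that $f^*$ satisfies $\mathbb E_\theta e^{\lambda L_n}\le e^{n\Gamma(p,\lambda)+O(\sqrt n)}$. The Chernoff bound gives $E_{f^*}\ge F$. Equality follows from a), since $f^*$ is invariant under relabeling.

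The inequality in c) follows from Lemma 1b) and (7). For sharpness, take $m=2$ and $\theta<1/2$. Choosing $\tau_2=1$ in (8) gives
$$F(\theta,\bar\theta)\le D(\bar\theta\|\tfrac12)+D(\tfrac12\|\theta)=(\tfrac12-\theta)\ln(\bar\theta/\theta)=\tfrac12D(\bar\theta\|\theta).$$
For $m>2$, the same bound holds in the limit as the probabilities of the other $m-2$ letters tend to zero. Part a) completes the proof. □

For a Bernoulli source with $\theta<1/2$, we have $e^\Gamma=\max\{\bar\theta+\theta e^\lambda,\ \sqrt{\theta\bar\theta}\,(1+e^\lambda)\}$. With
$$\zeta_c=\frac{\sqrt\theta}{\sqrt\theta+\sqrt{\bar\theta}},$$
formula (7) becomes
$$F(\theta,\zeta)=\begin{cases}D(\zeta\|\theta),&\theta\le\zeta\le\zeta_c,\\ D(\zeta_c\|\theta)+\frac12(\zeta-\zeta_c)\ln(\bar\theta/\theta),&\zeta_c\le\zeta\le1-\zeta_c,\\ D(\zeta\|\frac12)+D(\frac12\|\theta),&1-\zeta_c\le\zeta<1.\end{cases}$$
The majority predictor is thus optimal exactly up to $\zeta_c$. For $\theta=0.1$ this is $1/4$, whereas the range established in [1] ends at $1/6$.

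One may ask whether the two parts of Theorem 1 really differ. Require exponents $E$ at $(\theta,\zeta)$ and $E'$ at $(\bar\theta,\zeta)$, where $\zeta_c<\zeta<1-\zeta_c$. With known horizon, Theorem 2 and (8) give the pentagon
$$0\le E,E'\le D(\zeta\|\theta),\qquad E+E'\le2F(\theta,\zeta).$$
(The instances of (5) in which one $B$ vanishes add no constraint, because a constant predictor meets either requirement alone.)

At the corner $E=D(\zeta\|\theta)$, $E'=2F-E$, condition (5) is tight for $n=1$, some $t\in(0,1)$, and $L=t(1-\zeta_c)$, with $\eta=\zeta_c$. If $n$ may vary, with $\eta=(n\zeta-L)/(n-t)$, the expression defining $B_\theta$ has derivative
$$D(\zeta\|\theta)-D(\zeta_c\|\theta)-(\zeta-\zeta_c)D'(\zeta_c\|\theta)>0$$
at $n=1$. Hence (5) fails, and this corner is attainable only with known horizon.

The example also shows that the regions cannot in general be recovered from exponential moments of $L_n$. Bounds on the growth rates of these moments survive the concatenation of predictors designed for horizons $1,2,3,\ldots$, so they cannot distinguish the two settings.

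## IV. Markov Sources

Consider a binary Markov source of order $k$ with transition probabilities $\theta(x|s)>0$, $s\in\{0,1\}^k$, and a fixed initial state. Let $sx$ denote the state that follows $s$ when $x$ is emitted.

We examine two predictors, each of which outputs the letter that has most often followed the current context, with ties broken arbitrarily. For the majority predictor, the context is the state. For the LZ predictor, it is the part already seen of the current phrase in the incremental parsing of [12]. This is the nonrandomized scheme of [13]; see also [14]. It does not depend on $k$.

We first need the optimum for a known source. For an array $p(s,x)$ and $\lambda\ge0$, let
$$S_n(f,p,\lambda)=\sum_{x^n}\exp\Big[\sum_{t=1}^np(s_t,x_t)+\lambda L_n\Big],$$
where $s_t$ is the state before $x_t$, and the sum is averaged over any randomization of $f$. For $p=\ln\theta$, this is $\mathbb E_\theta e^{\lambda L_n}$. The associated dynamic programming equation [15] is
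$$\max\{r_0,r_1\}+e^\lambda\min\{r_0,r_1\}=e^{\Psi(p,\lambda)}v(s),\qquad r_x=e^{p(s,x)}v(sx).\tag{9}$$

*Lemma 2:*

a) Equation (9) has a solution $(\Psi,v)$ with $v>0$, unique up to scaling of $v$. Moreover, $\ln\min_fS_n(f,p,\lambda)=n\Psi(p,\lambda)+O(1)$, uniformly over initial states and bounded $(p,\lambda)$.

b) For $\zeta<1$ and every initial state, $\min_fP_\theta\{L_n\ge n\zeta\}=e^{-nE^*(\theta,\zeta)+o(n)}$, where
$$E^*(\theta,\zeta)=\max_{\lambda\ge0}\,[\lambda\zeta-\Psi(\ln\theta,\lambda)].$$

A predictor is *optimal* at $(\theta,\zeta)$ if its exponent there is $E^*(\theta,\zeta)$. A pair with $0<\zeta<1$ is *regular with slope $\lambda$* if $E^*(\theta,\cdot)$ has derivative $\lambda$ at $\zeta$. In that case, $E^*=\lambda\zeta-\Psi(\ln\theta,\lambda)$. By convexity, all but countably many thresholds are regular for each source. Define the *margin* of state $s$ at $(p,\lambda)$ as $u_s=|\ln(r_0/r_1)|$, with $r_0,r_1$ as in (9).

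*Theorem 4:* Let $(\theta,\zeta)$ be regular with slope $\lambda$, and consider the following condition on the margins at $(\ln\theta,\lambda)$:
$$u_s\ge2\lambda\quad\text{or}\quad u_s=0,\qquad\text{for every state }s.\tag{10}$$

a) If (10) holds, the majority and LZ predictors are optimal at $(\theta,\zeta)$.

b) If (10) fails, there is a set $G$ of at most $2^{2^k}$ regular pairs, with sources of order $k$, all satisfying (10), such that no predictor is optimal both at $(\theta,\zeta)$ and throughout $G$. This holds even with known horizon.

Together, the two parts show that (10) is necessary and sufficient for optimality of either predictor. They also show that no predictor is optimal on a strictly larger set of regular pairs. The next lemma is used in the proof, and shows that this set normally includes all thresholds slightly above the predictability $\pi_\theta$.

*Lemma 3:* If $\lambda>0$ and all margins at $(\ln\theta,\lambda)$ exceed $\lambda$, then some pair $(\theta,\zeta)$ is regular with slope $\lambda$. If $\theta(0|s)\ne1/2$ for all $s$, then $(\theta,\pi_\theta+\Delta)$ is regular and satisfies (10) for every sufficiently small $\Delta>0$.

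*Proof of Theorem 4:* Call two arrays *equivalent* if they differ by $\alpha+\phi(sx)-\phi(s)$ for a constant $\alpha$ and a function $\phi$. Such a change adds $\alpha$ to $\Psi$, adds $n\alpha+O(1)$ to $\ln S_n$, and leaves the margins unchanged.

Let $R(r_0,r_1)$ be the left-hand side of (9), and put
$$\hat R(r_0,r_1)=\max\big\{R(r_0,r_1),\ (1+e^\lambda)\sqrt{r_0r_1}\big\}=e^{\Gamma((\ln r_0,\ln r_1),\lambda)}.$$
With $u=|\ln(r_0/r_1)|$, the ratio of the first term to the second is $\cosh\frac{u-\lambda}2\big/\cosh\frac\lambda2$. Thus $\hat R=R$ exactly when $u=0$ or $u\ge2\lambda$.

For part a), set
$$p(s,x)=\ln\theta(x|s)+\ln v(sx)-\ln v(s)-\Psi(\ln\theta,\lambda).$$
By (10), $\Gamma(p(s,\cdot),\lambda)=0$ for all $s$. Every context of length at least $k$ determines the state $s$. Attach to it the function $V$ of Lemma 1a) for the vector $p(s,\cdot)$, evaluated at the counts of the letters seen in that context. Add these functions over the contexts. Each symbol changes at most one term, so the lemma can be iterated.

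Both predictors use $O(n/\log n)$ contexts on every sequence, and use contexts shorter than $k$ at only $O(n/\log n)$ times. For LZ, this follows from the bound on the number of phrases [12]. At those times, replace $p(s_t,x_t)+\lambda\ell(a_t,x_t)$ by $-\ln2$, at a bounded cost each. We obtain
$$\ln S_n(f,p,\lambda)\le\frac n{4\rho}+O\Big((1+\rho)\frac n{\log n}\Big).$$
Taking $\rho=\sqrt{\log n}$ gives $\mathbb E_\theta e^{\lambda L_n}\le e^{n\Psi(\ln\theta,\lambda)+o(n)}$. The Chernoff bound proves a).

For part b), we first derive a necessary condition for joint optimality. Suppose that $f$, possibly depending on $n$, is optimal at a regular pair $(\theta,\zeta)$ with slope $\lambda$. Let $t=\lfloor\epsilon n\rfloor$, and condition on $x^t$ and on the randomization. Apply Lemma 2b) to the remaining $n-t$ symbols, with threshold $\zeta+(t\zeta-L_t)/(n-t)$. The convergence in that lemma is locally uniform in the threshold, by monotonicity and continuity. Differentiability at $\zeta$ then gives
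$$P_\theta\{L_n\ge n\zeta\}\ge\mathbb E_\theta\exp\big[-nE^*(\theta,\zeta)+\lambda L_t-t\Psi(\ln\theta,\lambda)-t\omega(\epsilon)-o(n)\big],$$
where $\omega(\epsilon)\to0$ as $\epsilon\to0$. Optimality therefore implies
$$\ln S_t(f,p,\lambda)\le t\Psi(p,\lambda)+t\omega(\epsilon)+o(n)$$
for every array $p$ equivalent to $\ln\theta$.

By Hölder's inequality, $\ln S_t$ is convex in $p$. Suppose that $f$ is optimal at finitely many regular pairs $(\theta_i,\zeta_i)$ with the same slope $\lambda$, and let $p_i$ be equivalent to $\ln\theta_i$. Using Lemma 2a), and letting $n\to\infty$ and then $\epsilon\to0$, we obtain for every probability vector $\mu$
$$\Psi\Big(\sum_i\mu_ip_i,\lambda\Big)\le\sum_i\mu_i\Psi(p_i,\lambda).\tag{11}$$

Now suppose that (10) fails, so that $\lambda>0$. As shown in the Appendix, equation (9) for $\ln\theta$, with $\hat R$ in place of $R$, has a solution $(\hat\Psi,\hat v)$ with $\hat v>0$. At this solution, $R<\hat R$ in some state. Otherwise $\hat v$ would solve (9), and (10) would hold. The strict comparison in the proof of Lemma 2a) then gives $\Psi(\ln\theta,\lambda)<\hat\Psi$. Hence the array
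$$\hat p(s,x)=\ln\theta(x|s)+\ln\hat v(sx)-\ln\hat v(s)-\hat\Psi$$
has $\Psi(\hat p,\lambda)<0$, and $\hat R(e^{\hat p(s,0)},e^{\hat p(s,1)})=1$ for all $s$.

Write $\hat p(s,0)=\alpha_s+\beta_s$ and $\hat p(s,1)=\alpha_s-\beta_s$, and let $J=\{s:|\beta_s|<\lambda\}$. For $s\in J$ we have $(1+e^\lambda)e^{\alpha_s}=1$. For $s\notin J$ we have $R=\hat R=1$. Consider the box of arrays obtained by letting $\beta_s$ range over $[-\lambda,\lambda]$ for each $s\in J$. For $\beta_s\in\{-\lambda,0,\lambda\}$,
$$R(e^{\alpha_s+\beta_s},e^{\alpha_s-\beta_s})=(1+e^\lambda)e^{\alpha_s}=1 .$$
So $v\equiv1$ and $\Psi=0$ solve (9) at the center of the box and at every vertex.

Each vertex is equivalent to $\ln\theta'$ for a Markov source $\theta'$ of order $k$, obtained by normalizing with the solution of (9) at $\lambda=0$. All its margins are at least $2\lambda$. By Lemma 3, it yields a regular pair with slope $\lambda$ that satisfies (10). Let $G$ consist of these pairs.

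The center is the midpoint of $\hat p$ and another point of the box. It is therefore a convex combination of $\hat p$ and the vertices, with weight $1/2$ on $\hat p$. Optimality at $(\theta,\zeta)$ and throughout $G$ would give $0\le\frac12\Psi(\hat p,\lambda)<0$ by (11), a contradiction. □

The factor $1/2$ of Theorem 3 does not extend to Markov sources of large order. For each word $w\in\{0,1\}^{k+1}$, let $\theta_w$ have fair transitions, except that the transition completing $w$ has probability $\epsilon<1/2$. Take $\zeta=1-1/(2k+2)$.

If one predicts the complement of $www\cdots$, then $L_n\ge n\zeta$ forces at least $n/(2k+2)-1$ occurrences of $w$. Hence
$$E^*(\theta_w,\zeta)\ge\frac{\ln(1/\epsilon)}{2k+2}-\ln2.$$
On the other hand, every deterministic predictor errs at every step of some sequence. This sequence has $\theta_w$-probability at least $2^{-n}\epsilon^{n_w}$, where $\sum_wn_w=n$. The average over $w$ of the exponents is thus at most $\ln2+2^{-k-1}\ln(1/\epsilon)$, and Jensen's inequality extends this to randomized predictors. Letting $\epsilon\to0$, we see that no predictor guarantees more than the fraction $(k+1)2^{-k}$ of $E^*$ over all sources of order $k$.

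## Appendix

*Proof of Lemma 1:* a) Let $\mathcal Q$ be the convex hull of the permutations of $p$. Put
$$U(c)=\max_{q\in\mathcal Q}\,[\langle q,c\rangle-\rho|q|^2],\qquad V=U-U(0).$$
Since $U(0)\le0$, the lower bound on $V$ holds. Let $q$ be the unique maximizer at $c$. Strong concavity gives $U(c+1_x)\le U(c)+q(x)+1/(4\rho)$. Also, $q(a)$ is a largest entry of $q$, since otherwise exchanging two entries would give another maximizer.

Sort $p$ and $q$ in decreasing order. It remains to show that
$$e^{q_1}+e^\lambda\sum_{i\ge2}e^{q_i}\le e^{\Gamma(p,\lambda)}.\tag{A.1}$$
The entry $q_1$ lies between the mean of $p$ and $p_1$. Hence, for some $j<m$, a convex combination $q'$ of $p^{(j)}$ and $p^{(j+1)}$ has $q'_1=q_1$. The $i$th partial sum of $q'$ equals $iq_1$ for $i\le j$, and equals that of $p$ for $i>j$. In both cases it is at least that of $q$.

Thus $(q'_2,\ldots,q'_m)$ majorizes $(q_2,\ldots,q_m)$, and replacing $q$ by $q'$ cannot decrease the left-hand side of (A.1). By convexity, the result is at most $\max\{e^{\Gamma_j},e^{\Gamma_{j+1}}\}$.

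b) Let $\theta_1\ge\cdots\ge\theta_m$ be the letter probabilities, and put $z=e^\lambda$. Fix $j$, and set $N=j-1$, $A=\sum_{i=2}^j\theta_i$, and $G_j=(\theta_1\cdots\theta_j)^{1/j}$. We claim that
$$G_j^2(1+Nz)^2\le(\theta_1+A)(\theta_1+z^2A).\tag{A.2}$$
This is trivial for $j=1$. Otherwise, let $g$ be the geometric mean of $\theta_2,\ldots,\theta_j$, and let $r=\theta_1/g\ge1$. Since $A\ge Ng$, it suffices to prove
$$r^{2/j}(1+Nz)^2\le(r+N)(r+Nz^2).$$
The Cauchy–Schwarz inequality gives $(1+Nz)^2\le(N+1/r)(r+Nz^2)$. It remains to check that $(r+N)/(N+1/r)\ge r^{2/j}$. Equality holds at $r=1$, and the derivative of the logarithm of the left-hand side with respect to $\ln r$ is
$$1-\frac{(N^2-1)r}{(r+N)(Nr+1)}\ge1-\frac{N^2-1}{(N+1)^2}=\frac2j .$$
This proves (A.2). With $C=\sum_{i>j}\theta_i$, another application of Cauchy–Schwarz gives
$$e^{\Gamma_j}=G_j(1+Nz)+zC\le\sqrt{(\theta_1+A+C)(\theta_1+z^2A+z^2C)}=\sqrt{1-\pi_\theta+z^2\pi_\theta}.\quad\square$$

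*Proof of Lemma 2:* a) Let $Tv$ denote the left-hand side of (9), as a function of $s$. Both $R$ and $\hat R$ are continuous and homogeneous, and lie between $r_0+r_1$ and $e^\lambda(r_0+r_1)$. In either case, Brouwer's theorem gives a nonzero nonnegative eigenvector. Every state leads to every state in exactly $k$ steps, so each entry of the $k$th iterate lies between positive constant multiples of $\sum_sv(s)$. The eigenvector is therefore positive, and the ratios of its entries are bounded for bounded $(p,\lambda)$.

Since $R=\min_a\sum_xr_xe^{\lambda1\{x\ne a\}}$, backward induction gives $\min_fS_n=(T^n\mathbf 1)(s_1)$. Comparing $\mathbf 1$ with multiples of $v$ yields the asymptotic formula. In particular, $\Psi$ is unique and Lipschitz.

The function $R$ is strictly increasing in both arguments. Thus, if $v\le v'$ and $v\ne v'$, then $T^kv<T^kv'$ in every state. Scaling two eigenvectors so that they touch shows that they are proportional. The same fact gives a strict comparison: if $v'>0$ and $Tv'\le e^cv'$, with strict inequality somewhere, then $T^{k+1}v'<e^{(k+1)c}v'$ everywhere, and so $\Psi<c$.

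b) Write $\Psi(\lambda)=\Psi(\ln\theta,\lambda)$. The sequence on which the predictor always errs shows that $\Psi(\lambda)\ge\lambda+\ln\min_{s,x}\theta(x|s)$. Hence, for $\zeta<1$, the maximum defining $E^*$ is attained and $E^*$ is continuous. Achievability follows from a) and the Chernoff bound.

For the converse, fix a deterministic predictor, $\zeta'\in(\zeta,1)$, and $M>E^*(\theta,\zeta')/(\zeta'-\zeta)$. Let $N=\lceil n^{1/3}\rceil$, and divide time into at most $N^2$ blocks of lengths $N_j\le N$. Let $k_j$ be the number of errors in block $j$, and put $y_j=k_j-N_j\zeta'$.

Starting from $\lambda_1=0$, let $\lambda_{j+1}$ be the point of $[0,M]$ nearest to $\lambda_j-y_j/N^2$. Summing the increments of $(\lambda_j-\lambda)^2$, as in [16], gives
$$\sum_j(\lambda_j-\lambda)y_j\le O(N^2)\qquad\text{for all }\lambda\in[0,M].\tag{A.3}$$
Define a measure $Q$ by tilting the conditional law of block $j$ under $P_\theta$ by $e^{\lambda_jk_j}$. By a), the normalizing factor is at least $e^{N_j\Psi(\lambda_j)-O(1)}$. Using $\Psi(\lambda_j)\ge\lambda_j\zeta'-E^*(\theta,\zeta')$, and (A.3) with $\lambda=0$ or $M$, we find for every $x^n$ that
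$$\ln\frac{P_\theta(x^n)}{Q(x^n)}\ge-nE^*(\theta,\zeta')+M(n\zeta'-L_n)^+-O(N^2).$$
By the choice of $M$, this forces $Q\{L_n<n\zeta\}\to0$. The same inequality then gives $P_\theta\{L_n\ge n\zeta\}\ge e^{-nE^*(\theta,\zeta')-o(n)}$, uniformly over predictors. Let $\zeta'\downarrow\zeta$. □

*Proof of Lemma 3:* Let $d(s)$ be the letter with the larger $r_x$ in (9). For real $\nu$, let $e^{\Lambda(\nu)}$ and $v_\nu$ be the Perron root and right eigenvector of the matrix with $(s,sx)$ entry $\theta(x|s)e^{\nu1\{x\ne d(s)\}}$. Consider the tilted source
$$q_\nu(x|s)=\theta(x|s)\,e^{\nu1\{x\ne d(s)\}-\Lambda(\nu)}\,v_\nu(sx)/v_\nu(s).$$
Under $q_\nu$, the rule $d$ has error rate $\Lambda'(\nu)$, and the divergence rate from $\theta$ is $\nu\Lambda'(\nu)-\Lambda(\nu)$. The function $\Lambda$ is analytic and convex, with slopes tending to 0 and 1 at $-\infty$ and $+\infty$. Hence $\Lambda'$ is continuous and strictly increasing.

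At $\nu=\lambda$, the odds of $d(s)$ under $q_\nu$ are $e^{u_s-\lambda}>1$. For all $\nu\ge0$ near $\lambda$, the letter $d(s)$ therefore remains the more likely one. Then $v_\nu$ solves (9), so $\Psi(\nu)=\Lambda(\nu)$, and $\Lambda'(\nu)$ is the predictability of $q_\nu$. A change of measure to $q_\nu$ and Jensen's inequality give, for every $\nu'\ge0$,
$$\Psi(\nu')\ge\Psi(\nu)+(\nu'-\nu)\Lambda'(\nu).$$
Thus $\nu$ is a subgradient of $E^*(\theta,\cdot)$ at $\Lambda'(\nu)$. Since this holds for $\nu$ on both sides of $\lambda$, monotonicity of subgradients shows that $\lambda$ is the only subgradient at $\Lambda'(\lambda)$. This proves the first assertion.

For the second, let $d(s)$ be the more likely letter under $\theta$. At $\nu=0$ all margins are positive, so by continuity they exceed $2\nu$ for small $\nu>0$. The corresponding thresholds $\Lambda'(\nu)$ fill an interval whose left endpoint is $\Lambda'(0)=\pi_\theta$. □

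## References

[1] N. Merhav, M. Feder, and M. Gutman, "Some properties of sequential predictors for binary Markov sources," *IEEE Trans. Inform. Theory*, vol. 39, pp. 887–892, 1993.

[2] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2124–2147, 1998.

[3] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[4] M. Frey, J. H. Manton, and J. Zhu, "Online prediction of stochastic sequences with high probability regret bounds," arXiv:2602.16236, 2026.

[5] T. Weissman and N. Merhav, "On competitive prediction and its relation to rate-distortion theory," *IEEE Trans. Inform. Theory*, vol. 49, 2003.

[6] N. Shimkin, "Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing," *Adv. Appl. Probab.*, vol. 25, pp. 875–894, 1993.

[7] N. Merhav, "On optimum strategies for minimizing the exponential moments of a given cost function," arXiv:1103.2882, 2011.

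[8] Z. Chen, Y. Lin, and J. Zhang, "A confirmation of a conjecture on the Feldman's two-armed bandit problem," arXiv:2206.00821, 2022.

[9] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Inform. Theory*, vol. 48, pp. 1504–1517, 2002.

[10] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, pp. 1–8, 1956.

[11] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[12] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inform. Theory*, vol. IT-24, pp. 530–536, 1978.

[13] J. S. Vitter and P. Krishnan, "Optimal prefetching via data compression," *J. ACM*, vol. 43, pp. 771–793, 1996.

[14] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

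[15] R. A. Howard and J. E. Matheson, "Risk-sensitive Markov decision processes," *Management Sci.*, vol. 18, pp. 356–369, 1972.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. 20th Int. Conf. Machine Learning*, 2003, pp. 928–936.
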